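# THE EXACT COST OF ACTIVE-SET CHANGES IN OFFLINE NONLINEAR ACCELERATION OF PROJECTED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately the solution of a strongly convex quadratic program can be estimated from a projected gradient descent (PGD) trajectory started near it. Let ρ be the convergence factor of PGD, β the Chebyshev factor, and θ = log ρ / log β. If the active set changes at most d times, the best dimension-free convergence factor of any such estimate is exactly

$$\rho^{\,1/(1-(1-\theta)^{d+1})}.$$

Thus one change nearly doubles the cost of ill-conditioned problems. When the changes are unrestricted, no post-processing of the trajectory improves on the factor ρ. The lower bound holds for noiseless nonnegative least squares, in dimension growing with the trajectory length, and from starting points arbitrarily close to the solution. A single Anderson step with a suitable window attains the optimal factor. The results concern offline extrapolation, in which estimates are not fed back into the iteration.

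***Index Terms*—** Vector extrapolation, Anderson acceleration, projected gradient descent, lower bounds, degeneracy

## 1. INTRODUCTION

Vector extrapolation turns the iterates of a slow method into a better estimate of their limit [1, 2]. For gradient descent on a quadratic with condition number κ, it reduces the number of steps per digit from order κ to order √κ, without altering the iteration. Regularized nonlinear acceleration (RNA) extends this guarantee to smooth objectives as the starting point approaches the solution [3]; see also [4].

Mai and Johansson [5] brought these techniques to constrained problems by extrapolating the points of PGD *before* projection. They recall the accelerated local rate of RNA, but the rate they state for their online Anderson scheme is only that of PGD. Their hypothesis on the constraints, strong semi-smoothness of the projection, admits every polyhedron and allows degenerate solutions. The later analyses in [6, 7] assume non-degeneracy or an active manifold, so that the iteration is locally differentiable. Dual extrapolation for the Lasso [8] likewise relies on identification of the support. It is therefore natural to ask whether the accelerated guarantee for extrapolating a trajectory survives in the setting of [5].

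Known negative results do not answer this question. The oracle bounds for quadratics [9, 10] only rule out rates better than the Chebyshev rate. The bounds for general contractions [11, 12] concern a class on which even online methods cannot improve the convergence factor, unlike PGD. The examples in [6, 13] show that online Anderson acceleration can fail to converge globally. Closest in spirit is the work of Delahaye and Germain-Bonne [14], who showed that certain large families of sequences cannot be accelerated by any transformation.

We show that the guarantee does not survive, and we quantify the loss. For every prescribed pattern of active-set changes, we find the optimal worst-case error up to a factor polynomial in the trajectory length. Up to that factor, the whole trajectory is worth no more than its best stretch with a constant active set. The construction borrows the tridiagonal matrix of [10] and the use of indistinguishable instances from [9, 14]. The new ingredient is a degenerate constraint that is released at a chosen time and excites the whole spectrum again.

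## 2. EXTRAPOLATION OF A PGD TRAJECTORY

Consider the problem

$$\underset{x\in\mathcal C}{\text{minimize}}\ f(x),\tag{1}$$

where $\mathcal C\subseteq\mathbb R^n$ is a nonempty polyhedron and $f$ is a quadratic whose Hessian has spectrum in $[\mu,L]$, with $0<\mu<L$. When $\mathcal C=\mathbb R^n_+$, this is nonnegative least squares (NNLS). For $x_0\in\mathcal C$ and $\gamma\in(0,2/(\mu+L)]$, PGD generates

$$y_{j+1}=x_j-\gamma\nabla f(x_j),\qquad x_{j+1}=\Pi_{\mathcal C}(y_{j+1}).\tag{2}$$

Let $x^\star$ solve (1) and let $y^\star=x^\star-\gamma\nabla f(x^\star)$. We fix $\mu,L,\gamma$ throughout and write

$$\kappa=\frac L\mu,\quad \rho=1-\gamma\mu,\quad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad a=1-\frac{\gamma(L+\mu)}2,\quad b=\frac{\gamma(L-\mu)}4 .$$

Then $a\ge0$, $\rho=a+2b$ and $0<\beta<\rho<1$. The spectrum of $I-\gamma\nabla^2f$ lies in $\mathcal I=[a-2b,a+2b]\subseteq[-\rho,\rho]$. Hence

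$$\|x_j-x^\star\|\le\|y_j-y^\star\|\le\rho^j\|x_0-x^\star\|,\qquad j\ge1.\tag{3}$$

**Definition 1** (Transformation). *A transformation of length $k\ge1$ is a rule that, for each $\mathcal C$, returns an estimate $\hat x$ as a Borel function of the data $(x_j,f(x_j),\nabla f(x_j))_{j=0}^k$ generated by (2).*

A transformation knows $y_1,\dots,y_{k+1}$, may use $\mu,L,\gamma$, and may compute any number of projections. Its output need not be a linear combination of iterates. Minimal polynomial and reduced rank extrapolation, the ε-algorithms and one cycle of RNA are all covered, whether applied to $\{x_j\}$ or to $\{y_j\}$.

**Definition 2** (Switches and runs). *The active face of $x_j$ is the smallest face of $\mathcal C$ containing it. A time $j\in\{1,\dots,k\}$ is a switch if $x_j$ and $x_{j-1}$ have different active faces. If the switches are $T=\{t_1<\dots<t_d\}$, put $t_0=0$ and $t_{d+1}=k+1$. The $i$th run is $\{t_i,\dots,t_{i+1}-1\}$, and its length is $\ell_i=t_{i+1}-t_i$.*

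The quantity that governs extrapolation is

$$\Psi(T)=\min_{0\le i\le d}\ \rho^{t_i}\beta^{\ell_i}.\tag{4}$$

Each term is the progress of PGD before a run, multiplied by the Chebyshev gain within that run.

We next make closeness to the solution precise. For a face $F$, let $N_F$ be the normal cone of $\mathcal C$ on the relative interior of $F$. Let $P_F$ be the orthogonal projector onto the subspace parallel to $F$. The *cell* $F+N_F$ is closed and contains every $y$ whose projection has active face $F$. Since $P_FN_F=\{0\}$,

$$\Pi_{\mathcal C}(y)-\Pi_{\mathcal C}(y')=P_F(y-y')\qquad\text{for }y,y'\in F+N_F.\tag{5}$$

There are finitely many cells, so the union of those not containing $y^\star$ is at a distance $\Delta\in(0,\infty]$ from it. We call $x_0$ *local* if $0<\|x_0-x^\star\|<\Delta$.

Finally, we use two classical properties of Chebyshev polynomials [15]. They take the following form because the Chebyshev polynomial of degree $m$ equals $(\beta^{-m}+\beta^m)/2$ at $(1-a)/(2b)$.

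**Proposition 1.** *i) There is a polynomial $q$ of degree $m$ with $q(1)=1$ and $\max_{\mathcal I}|q|\le2\beta^m$.*

*ii) Every real polynomial $q$ of degree at most $m$ satisfies $|q(1)|\le\beta^{-m}\max_{\mathcal I}|q|$.*

## 3. THE OPTIMAL CONVERGENCE GUARANTEE

Our main result is the following lower bound, proved in Section 4.

**Theorem 1.** *Let $k\ge1$, let $T\subseteq\{1,\dots,k\}$ have $d$ elements, and put $n=(d+1)(2k+39)+1$. For every transformation of length $k$, there are an NNLS problem in $\mathbb R^n$, with Hessian spectrum in $[\mu,L]$, and a sequence of local starting points converging to $x^\star$, such that:*

*i) the problem has zero optimal residual, and $x^\star$ has exactly $d$ zero entries;*

*ii) from each of these starting points, the set of switches is $T$ and*

$$\|\hat x-x^\star\|\ \ge\ \frac{c_0}{(k+20)^7}\,\Psi(T)\,\|x_0-x^\star\|,\qquad c_0=\frac{(1-1/\kappa)\,b^2\beta}{48}.$$

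If $\gamma\ge1/L$ and $\kappa\ge2$, then $c_0$ is bounded below by a positive absolute constant.

The bound is matched by the extrapolation step of [5], once its window is confined to a single run. This step requires no knowledge of $\mu$ or $L$.

**Algorithm 1** Anderson step on the best run

**Input:** $x_0,\dots,x_k$ and $y_1,\dots,y_{k+1}$

1. Set $r_j\leftarrow y_{j+1}-y_j$ for $j=1,\dots,k$.
2. Minimize $\|\sum_{j=1}^k\alpha_jr_j\|$ over all $\alpha$ with $\alpha^\top\mathbf 1=1$ whose support lies in one run. Break ties by the earliest run, then by least norm.

**Output:** $\hat x=\Pi_{\mathcal C}\big(\sum_{j=1}^k\alpha_jy_{j+1}\big)$

**Proposition 2.** *For every problem (1) and every local $x_0$ with set of switches $T$, Algorithm 1 satisfies*

$$\|\hat x-x^\star\|\le\frac{4}{(1-\rho)\beta^3}\,\Psi(T)\,\|x_0-x^\star\|.$$

*Proof.* We apply the usual Chebyshev argument [3] to each run. Put $M=I-\gamma\nabla^2f$, $w_j=y_j-y^\star$ and $R=\|x_0-x^\star\|$. Consider a run with active face $F$, and let $P=P_F$. For $j\ge1$ in this run, (3) and locality show that the cell $F+N_F$ contains both $y_j$ and $y^\star$. Hence $w_{j+1}=MPw_j$ by (5).

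For admissible weights supported in the run, set $\bar w=\sum\alpha_jw_j$. Then

$$\sum\alpha_jr_j=(MP-I)\bar w,\qquad\sum\alpha_jy_{j+1}-y^\star=MP\bar w.$$

Since $\|MP\|\le\rho$, the error of $\hat x$ is at most $V/(1-\rho)$, where $V$ is the minimum in Step 2.

It remains to show that $V\le4\beta^{\ell_i-3}\rho^{t_i}R$ for every $i$. Put $t=\max(t_i,1)$. If $\ell_i\le2$, this follows from $V\le\|r_t\|\le2\rho^tR$.

Otherwise, take $q$ of degree $\ell_i-3$ from Proposition 1-i), and define $\alpha$ by $\sum_j\alpha_j\lambda^{j-t}=\lambda q(\lambda)$. These weights sum to one and are supported in run $i$. They give $\bar w=Mq(PMP)Pw_t$. On the range of $P$, the symmetric matrix $PMP$ has spectrum in $\mathcal I$. Thus $V\le2\|\bar w\|\le4\beta^{\ell_i-3}\rho^tR$. ∎

Define the minimax error

$$\mathcal E_k(d)=\inf\ \sup\ \frac{\|\hat x-x^\star\|}{\|x_0-x^\star\|}.$$

The infimum is over transformations of length $k$. The supremum is over problems (1) in all dimensions and local starting points that produce at most $d$ switches.

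**Theorem 2.** *Let $\theta=\log\rho/\log\beta\in(0,1)$. For every fixed $d\ge0$,*

$$\lim_{k\to\infty}\mathcal E_k(d)^{1/k}=\rho_d:=\rho^{\,1/(1-(1-\theta)^{d+1})}.$$

*With no restriction on the switches, $\lim_{k\to\infty}\mathcal E_k(k)^{1/k}=\rho$. Both statements remain true if only NNLS problems are allowed.*

*Proof.* By Theorem 1 and Proposition 2, it suffices to find the exponential rate of $\max_{|T|\le d}\Psi(T)$. Put $A=-\log\rho$, $B=-\log\beta$ and $p=-\log\Psi(T)$. By (4), $At_i+B\ell_i\le p$ for all $i$, that is,

$$t_{i+1}\le(1-\theta)t_i+p/B.$$

Iterating from $t_0=0$ gives $k+1\le(p/A)(1-(1-\theta)^{d+1})$ whenever $|T|\le d$. Therefore $\Psi(T)\le\rho_d^{k+1}$.

Conversely, let $p^\star=-(k+1)\log\rho_d$ and $t_i^\star=(p^\star/A)(1-(1-\theta)^i)$. These numbers satisfy the recursion with equality, and $t^\star_{d+1}=k+1$. For large $k$, the integers $t_i=\lfloor t_i^\star\rfloor$, $1\le i\le d$, are distinct elements of $\{1,\dots,k\}$. They satisfy $At_i+B\ell_i\le p^\star+B$ for $0\le i\le d$, so $\Psi(T)\ge\beta\rho_d^{k+1}$.

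In the unrestricted case, $T=\{1,\dots,k\}$ has $\Psi(T)=\beta\rho^k$, while $\hat x=x_k$ has relative error at most $\rho^k$. ∎

**Remark 1.** We have $\rho_0=\beta$, the unconstrained rate. With $d$ switches, the number of steps per digit is larger by the factor $\sum_{i=0}^d(1-\theta)^i$, which tends to $d+1$ as $\kappa\to\infty$. For $\gamma\ge1/L$ and $\kappa\ge2$, the number of steps per digit is

$$\Theta\big(\min\{(d+1)\sqrt\kappa,\ \kappa\}\big).$$

Indeed, $1-(1-\theta)^{d+1}$ is within an absolute constant factor of $\min\{(d+1)\theta,1\}$. About $\sqrt\kappa$ degenerate constraints, each released once, therefore remove the square-root speed-up.

**Remark 2.** For $\gamma=2/(\mu+L)$, our $\rho$ equals the factor $\sqrt{1-2\gamma\mu L/(\mu+L)}$ in [5, Proposition 3]. Under the hypotheses of that proposition, no offline scheme can guarantee a smaller factor with dimension-free constants. This holds even if the neighborhood of $x^\star$ may depend on the problem and on $k$.

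## 4. CONSTRUCTION OF THE HARD PROBLEMS

We first build a block with one switch at a prescribed time. We then show that the trajectory of a direct sum of such blocks has an affine hull far from the solution. Finally, we use this distance to hide one coordinate of the solution.

### 4.1. A constraint released at a prescribed time

Let $N=k+20$, and index the coordinates of $\mathbb R^{2N-1}$ by $m=-(N-1),\dots,N-1$. Let $S$ be the tridiagonal matrix with $a$ on the diagonal and $b$ next to it. All its entries are nonnegative.

We call coordinate $0$ the *gate*. Let $e$ be its unit vector, and let $\Pi_0$ replace the gate coordinate by its positive part.

For $p=1,2$, define $\tau_p=a+2b\cos(p\pi/N)$ and

$$(v_p)_m=\frac{\sin(p|m|\pi/N)}{\sin(p\pi/N)}\quad(m<0),\qquad (v_p)_m=0\quad(m\ge0).$$

The sine addition formula gives

$$Sv_p=\tau_pv_p+be.\tag{6}$$

Since $|(v_p)_m|\le|m|$, we have $\|v_p\|\le N^{3/2}$. Since $2b\le\rho$ and $N\ge20$, we also have $\rho-\tau_2\le2\pi^2\rho/N^2\le\rho/N$. Hence

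$$0<\tau_2<\tau_1<\rho,\qquad(\rho/\tau_p)^t\le3\quad\text{for }0\le t\le k.\tag{7}$$

Moreover,

$$\chi:=b(\tau_1-\tau_2)=4b^2\sin\frac{3\pi}{2N}\sin\frac{\pi}{2N}\in\Big[\frac{12b^2}{N^2},\,1\Big].\tag{8}$$

For $m\ge0$, let $W_m(\lambda)=\sum_{p+q+r=m}\tau_1^p\tau_2^q\lambda^r$, where the sum is over nonnegative integers. This is the divided difference of $z^{m+2}$ at $\tau_1,\tau_2,\lambda$. By Newton's interpolation formula,

$$(\lambda-\tau_1)(\lambda-\tau_2)W_m(\lambda)=\lambda^{m+2}-(\text{an affine function of }\lambda).\tag{9}$$

**Lemma 1.** *Let $1\le t\le k$ and $\zeta_j=\rho^t(\tau_1^{j-t+2}v_1-\tau_2^{j-t+2}v_2)$. The sequence defined by $z_0=\zeta_0$ and $z_{j+1}=\Pi_0(Sz_j)$ satisfies $\|z_0\|\le6N^{3/2}$ and*

$$z_j=\begin{cases}\zeta_j,&j<t,\\ \zeta_j+\chi\rho^t\,W_{j-t}(S)e,&j\ge t.\end{cases}$$

*Its gate coordinate is zero for $j<t$ and positive for $j\ge t$.*

*Proof.* The norm bound follows from (7). By (6),

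$$S\zeta_j=\zeta_{j+1}+\varphi_je,\qquad\varphi_j=b\rho^t(\tau_1^{j-t+2}-\tau_2^{j-t+2}).$$

The gate coordinate of every $\zeta_j$ is zero. For $j\le t-2$ we have $\varphi_j\le0$, so the projection removes $\varphi_je$. Thus $z_j=\zeta_j$ for $j\le t-1$.

For $j\ge t-1$ we have $\varphi_j>0$. We claim that, for these $j$,

$$Sz_j=\zeta_{j+1}+\sum_{i=t-1}^{j}\varphi_iS^{j-i}e.$$

This holds for $j=t-1$. Whenever it holds, the gate coordinate of $Sz_j$ is at least $\varphi_j>0$, because $S$ is entrywise nonnegative. Then $z_{j+1}=Sz_j$, and the claim follows for $j+1$. Substituting $\varphi_{t-1+m}=\chi\rho^t\sum_{p+q=m}\tau_1^p\tau_2^q$ gives the stated formula. ∎

### 4.2. The affine hull of the trajectory

Let $\xi_j\in\mathbb R^{(d+1)(2N-1)}$ consist of $d+1$ blocks. Block $0$ is the unconstrained sequence $\chi S^je$. For $1\le i\le d$, block $i$ is the sequence of Lemma 1 with $t=t_i$. Since $d+1\le N$ and $\|S\|\le\rho$,

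$$\|\xi_j\|\le\|\xi_0\|\le6N^2.\tag{10}$$

**Lemma 2.** *The distance $D$ from the origin to the affine hull of $\xi_0,\dots,\xi_k$ satisfies*

$$D\ge\tfrac34\,b^2\beta\,N^{-7/2}\,\Psi(T).$$

*Proof.* Choose $\alpha_0,\dots,\alpha_k$ with sum one and $\|\sum\alpha_j\xi_j\|=D$. Define polynomials of degree at most $k$ by

$$Q_0(\lambda)=\sum_{j=0}^k\alpha_j\lambda^j,\qquad Q_i(\lambda)=\sum_{j=t_i}^k\alpha_jW_{j-t_i}(\lambda)\quad(1\le i\le d).$$

*Each block bounds one polynomial.* The vectors $\zeta_j$ vanish on the coordinates $m\ge0$. On these coordinates, block $i$ of $\sum\alpha_j\xi_j$ therefore equals $\chi\rho^{t_i}Q_i(S)e$.

Let $Q$ have degree at most $k$, and put $c_m=(Q(S)e)_m$. Since $k<N$, the ends of the block play no role, and

$$Q(a+2b\cos\phi)=c_0+2\sum_{m=1}^kc_m\cos m\phi .$$

The Cauchy–Schwarz inequality now yields

$$\max_{\mathcal I}|Q_i|\le\frac{2\sqrt N\,D}{\chi\rho^{t_i}},\qquad0\le i\le d.\tag{11}$$

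*Consecutive blocks isolate a run.* Put $U_0=\lambda^2Q_0$, $U_{d+1}=0$, and $U_i=(\lambda-\tau_1)(\lambda-\tau_2)Q_i$ for $1\le i\le d$. By (9), each $U_i$ differs from $\sum_{j\ge t_i}\alpha_j\lambda^{j-t_i+2}$ by an affine function. In

$$q_i=U_i-\lambda^{\ell_i}U_{i+1},\qquad0\le i\le d,$$

the monomials with $j\ge t_{i+1}$ cancel. Hence $\deg q_i\le\ell_i+1$.

On $\mathcal I$ we have $|\lambda|\le\rho$ and $|U_i|\le4|Q_i|$. By (11) and $t_{i+1}=t_i+\ell_i$,

$$\max_{\mathcal I}|q_i|\le\frac{16\sqrt N\,D}{\chi\rho^{t_i}}.$$

The values $q_i(1)$ telescope to $U_0(1)=1$. Proposition 1-ii) then gives

$$1=\sum_{i=0}^dq_i(1)\le\frac{16\sqrt N\,D}{\chi\beta}\sum_{i=0}^d\frac1{\rho^{t_i}\beta^{\ell_i}}\le\frac{16N^{3/2}D}{\chi\beta\,\Psi(T)}.$$

The lemma follows from (8). ∎

### 4.3. Proof of Theorem 1

Let $\bar\xi$ be the point of least norm in the affine hull of Lemma 2, and let $u=\bar\xi/D^2$. Then

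$$u^\top\xi_j=1\quad(0\le j\le k),\qquad\|u\|=1/D.\tag{12}$$

Let $H$ be block diagonal with $d+1$ copies of $(I-S)/\gamma$. Let $\bar z$ be zero at the gates of blocks $1,\dots,d$ and one in all other coordinates. Set

$$\nu=\frac{L+\mu}2,\qquad\vartheta=\frac{1-1/\kappa}{3N},\qquad\eta=\vartheta D.$$

Write $x=(z,h)\in\mathbb R^{n-1}\times\mathbb R$. For $\sigma\in\{-1,1\}$ and $s\in[1,2]$, define

$$f_{\sigma,s}(z,h)=\frac12(z-\bar z)^\top H(z-\bar z)+\frac\nu2\Big(h-s+\sigma\eta\,u^\top(z-\bar z)\Big)^2.\tag{13}$$

*The problems are admissible.* The eigenvalues of $H$ are $\nu-\frac{L-\mu}2\cos\frac{m\pi}{2N}$ for $1\le m\le2N-1$. They lie in $[\mu+\delta,L-\delta]$, where $\delta=(L-\mu)/(4N^2)$.

The Hessian of (13) has the quadratic form $z^\top Hz+\nu(h+\omega)^2$, where $\omega=\sigma\eta u^\top z$ satisfies $|\omega|\le\vartheta\|z\|$. Completing the square in $h$ gives

$$\mu h^2-\frac{\mu\nu}{\nu-\mu}\omega^2\le\nu(h+\omega)^2\le Lh^2+\frac{L\nu}{L-\nu}\omega^2.$$

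Both fractions are at most $2L^2/(L-\mu)$, and

$$\frac{2L^2\vartheta^2}{L-\mu}=\frac{2(L-\mu)}{9N^2}\le\delta.$$

So the Hessian has spectrum in $[\mu,L]$. Minimizing (13) over $\mathbb R_+^n$ is therefore an NNLS problem with solution $x^\star=(\bar z,s)$ and optimal value zero. This proves i).

*The trajectory.* Let $0<\varepsilon<1/(12N^2)$, and start from $x_0=(\bar z+\varepsilon\xi_0,\ s-\sigma\varepsilon\eta)$. Since $\eta\le D\le\|\xi_0\|$, (10) shows that $x_0$ is feasible and

$$\|x_0-x^\star\|\le12\varepsilon N^2.\tag{14}$$

We claim that

$$x_j=(\bar z+\varepsilon\xi_j,\ s-\sigma\varepsilon\eta),\qquad0\le j\le k.\tag{15}$$

At such a point, the last square in (13) vanishes by (12). Hence

$$f_{\sigma,s}(x_j)=\tfrac12\varepsilon^2\xi_j^\top H\xi_j,\qquad\nabla f_{\sigma,s}(x_j)=(\varepsilon H\xi_j,\,0).\tag{16}$$

The gradient step thus leaves $h$ unchanged and multiplies each block of $\varepsilon\xi_j$ by $S$. By (10), the coordinates in which $\bar z$ equals one stay positive. The projection therefore acts only on the gates of blocks $1,\dots,d$, where it coincides with the positively homogeneous map $\Pi_0$. This proves (15) by induction. By Lemma 1, the set of switches is exactly $T$.

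*Indistinguishable problems.* Fix $h\in[1+\varepsilon\eta,\,2-\varepsilon\eta]$. By (15) and (16), the parameters

$$(\sigma,s)=(1,\ h+\varepsilon\eta)\quad\text{and}\quad(\sigma,s)=(-1,\ h-\varepsilon\eta)$$

produce identical data. Their solutions are $2\varepsilon\eta$ apart. On at least one of them, the transformation has error

$$\|\hat x-x^\star\|\ge\varepsilon\eta.\tag{17}$$

*A single problem for arbitrarily close starts.* Give $\{-1,1\}\times[1,2]$ Lebesgue measure on each copy of the interval. Let $B_\varepsilon$ be the Borel set of parameters for which (17) holds. By the previous step, its measure is at least $1-2\varepsilon\eta$.

Take any sequence $\varepsilon_m\to0$. The whole space has finite measure, so the reverse Fatou lemma shows that $\limsup_mB_{\varepsilon_m}$ has measure at least one. Fix $(\sigma,s)$ in this set. For this one problem, (17) holds along a sequence of starting points converging to $x^\star$, and all but finitely many of them are local. For these points, (14), (17) and Lemma 2 give

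$$\frac{\|\hat x-x^\star\|}{\|x_0-x^\star\|}\ge\frac{\vartheta D}{12N^2}\ge\frac{(1-1/\kappa)\,b^2\beta}{48\,N^{13/2}}\,\Psi(T).$$

This proves ii). ∎

**Remark 3.** The points $x_0,\dots,x_k$ and $y_1,\dots,y_{k+1}$ share the same positive last coordinate. Every affine combination of them, projected or not, therefore satisfies (17). This remains true for weights chosen with full knowledge of $f$. In particular, minimizing the true nonlinear residual over affine weights, in place of its least-squares surrogate, does not help.

## 5. NUMERICAL ILLUSTRATION

The table evaluates the optimal asymptotic number of PGD steps per decimal digit, $\log10/\log(1/\rho_d)$, for $\kappa=10^4$ and $\gamma=1/L$.

| Switches $d$ | 0 | 1 | 10 | 100 | unrestricted |
|---|---|---|---|---|---|
| Steps per digit | 115 | 230 | 1235 | 9147 | 23025 |

For comparison, consider accelerated PGD with $\gamma=1/L$ and momentum $\beta$. Its error is $O((1-1/\sqrt\kappa)^{k/2})$ regardless of switches [16, Theorem 10.42], which here means about 458 steps per digit.

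Let $g(y)=\Pi_{\mathcal C}(y)-\gamma\nabla f(\Pi_{\mathcal C}(y))$ be the mapping of [5]. For quadratic $f$, accelerated PGD can be written as

$$y_{j+1}=(1+\beta)g(y_j)-\beta g(y_{j-1}).$$

Thus a two-point extrapolation that is fed back needs order $\sqrt\kappa$ steps per digit. By Theorem 2, arbitrary processing of the whole history without feedback needs order $\kappa$ in the worst case. Unconstrained quadratics exhibit no such gap.

## 6. CONCLUSIONS

We have found the exact dimension-free local rate of offline extrapolation for PGD on strongly convex quadratic programs, as a function of the number of active-set changes. Extrapolating the points before projection attains this rate when the window is confined to the best run. However, strong semi-smoothness of the projection does not preserve the accelerated offline guarantee of the unconstrained case, even for the nonnegative orthant.

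The lower bound does not cover online Anderson acceleration or several cycles of a restarted scheme, and it uses one degenerate constraint per switch. The optimal rates with a limited number of restarts, or with a single constraint that switches repeatedly, remain to be determined.
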